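# Minimax Fair Learning With the Optimal Number of Reweighted Fits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimax fair learning is usually reduced to ordinary learning by repeatedly reweighting the groups and refitting. We determine, up to logarithmic factors, how many fits this takes. For $m$ groups, the squared loss, and an arbitrary convex hypothesis class, a $(1+\varepsilon)$-optimal member of the class can be found with $\widetilde O(\min\{m,(m/\varepsilon)^{1/3}\})$ fits, and no randomized algorithm does better. The algorithm reads only the group losses of each fit and needs no bound on their size. We also extend block Lewis weights to nonlinear classes. Given such weights with total mass $D$, we use $\widetilde O(D^{1/3}\varepsilon^{-2/3}+\varepsilon^{-1})$ fits, and the first term is necessary. For bounded regression and other exp-concave losses with additive error, we replace the standard $O(\varepsilon^{-2}\log m)$ bound by the tight rate $\widetilde\Theta(\min\{m,(m/\varepsilon)^{1/3},1/\varepsilon\})$.

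## 1 Introduction

A practitioner who wants a model that serves every group well often has only a training routine that minimizes a weighted loss. The routine may fit a kernel machine, a monotone function, or an ensemble. The reductions approach to fairness and robustness treats it as a black box and calls it with a sequence of weights [CLSS17, MBS20, DGKKR21, AZ22]. Each call is a full training run, so the number of calls is the main cost.

Formally, $n$ examples with labels $y\in\mathbb R^n$ are partitioned into groups $S_1,\dots,S_m$, where $m\ge2$. We identify a hypothesis with its vector of predictions, and let $\mathcal H\subseteq\mathbb R^n$ be a nonempty closed convex class. Write $\|u\|_{(i)}^2=|S_i|^{-1}\sum_{j\in S_i}u_j^2$ and $f_i(h)=\|h-y\|_{(i)}$. The minimax fair objective is

$$\mathsf{OPT}=\min_{h\in\mathcal H}\max_{i\in[m]}f_i(h).\tag{1.1}$$

The class is accessible only through the *reweighting oracle*, which maps $w\in\mathbb R^m_{>0}$ to

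$$h(w)\in\operatorname*{argmin}_{h\in\mathcal H}\sum_{i=1}^m w_if_i(h)^2.\tag{1.2}$$

An algorithm *succeeds* if it outputs $\hat h\in\mathcal H$ with $\max_if_i(\hat h)\le(1+\varepsilon)\mathsf{OPT}$. How many calls does this require? The scheme goes back to Lawson's algorithm [Law61], but the known techniques leave the question open.

**No-regret methods pay for the range of the losses.** Multiplicative weights needs $O(\varepsilon^{-2}\log m)$ calls for additive error $\varepsilon$ when the losses lie in $[0,1]$. Even with equal weights, however, a least squares fit can give one group a loss of order $m\cdot\mathsf{OPT}^2$.

**Methods that ignore the range pay for every group.** Price-directive decomposition [GK96] and cutting planes make a number of calls that is linear in $m$.

**Cube-root rates have been developed for linear classes.** Width reduction [CKMST11, CMMP13, EV19] is analyzed over affine spaces. Accelerated proximal methods [CJJ+20, JLS22, MP26] solve Newton systems, which (1.2) does not provide.

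**The classical lower bound uses linear losses.** The bound of Klein and Young [KY15] does not account for the curvature of the squared loss.

### 1.1 Our Results

Throughout, $0<\varepsilon\le1/2$, and a tilde hides powers of $\log(m/\varepsilon)$. Our first theorem answers the question.

**Theorem 1 (Arbitrary convex classes).**

(a) A deterministic algorithm succeeds with $O\big(\min\{m,(m/\varepsilon)^{1/3}\}\log^4(m/\varepsilon)\big)$ calls. It reads only the numbers $f_i(h(w))$ and outputs a convex combination of the oracle's answers. The guarantee holds for any nonnegative convex functions $f_i$ on a convex set, provided the minima in (1.2) are attained.

(b) Every randomized algorithm that succeeds with probability $2/3$ on all instances makes $\Omega(\min\{m,(m/\varepsilon)^{1/3}\})$ calls in the worst case. This holds even with one example per group.

Our starting point is the work of Manoj and Patel [MP26] on linear classes. They use block Lewis weights to find one weighted least squares geometry that controls every group, and they accelerate in that geometry. The property they need makes sense without linearity.

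**Definition 1.1.** A vector $\omega\in\mathbb R^m_{\ge0}$ is a *Lewis weighting* of $\mathcal H$ if, for all $h,h'\in\mathcal H$,

$$\max_i\|h-h'\|_{(i)}^2\le\sum_j\omega_j\|h-h'\|_{(j)}^2.$$

If $\mathcal H$ lies in a known linear space of dimension $d$, block Lewis weights give such a vector with $\|\omega\|_1\le2d$ ([MO25]; see [MP26, Section 3]). There are also examples with no bound on the dimension. If each group's empirical covariate distribution is at most $D$ times the mixture of these distributions with proportions $\pi$, then $\omega=D\pi$ works for every class of functions of the covariates.

**Theorem 2 (Classes with a Lewis weighting).** Suppose the algorithm is given a Lewis weighting with $\|\omega\|_1\le D$, where $D\ge1$.

(a) A deterministic algorithm succeeds with $O\big((D^{1/3}\varepsilon^{-2/3}+\varepsilon^{-1})\log^2(m/\varepsilon)\big)$ calls.

(b) If $m\ge4(D/\varepsilon^2)^{4/3}$, every randomized algorithm with success probability $2/3$ needs $\Omega(D^{1/3}\varepsilon^{-2/3})$ calls.

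The two bounds match up to logarithms when $D\ge1/\varepsilon$.

**Additive error and other losses.** Our last result covers the squared loss with predictions and labels in $[0,1]$, which is the usual setting in the fairness literature. After scaling, it also covers the logarithmic loss over convex sets of predictive distributions, and the minimax regret versions of both losses.

**Theorem 3 (Exp-concave losses).** Let $L_1,\dots,L_m\ge0$ be functions on a convex set such that each $e^{-L_i/2}$ is concave and $L^\star:=\inf_h\max_iL_i(h)\le1$. Suppose the oracle minimizes $\sum_iw_iL_i$ and reports the losses of its answer. The worst-case number of calls needed to find $\hat h$ with $\max_iL_i(\hat h)\le L^\star+\varepsilon$ is

$$\widetilde\Theta\big(\min\{m,\ (m/\varepsilon)^{1/3},\ 1/\varepsilon\}\big).$$

The lower bound holds for randomized algorithms and the squared loss on $[0,1]$.

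| Method | Class | Calls | Each call |
|---|---|---|---|
| Multiplicative weights [CLSS17, DGKKR21] | convex, bounded loss | $\varepsilon^{-2}$ (additive) | reweighted fit |
| Cutting planes | convex | $m$ | reweighted fit |
| Width reduction [EV19] | linear, singleton groups | $m^{1/3}\varepsilon^{-2/3}+\varepsilon^{-2}$ | reweighted fit |
| Block Lewis weights [MP26] | linear, rank $d$ | $\min\{d,m\}^{1/3}\varepsilon^{-2/3}$ | Newton system |
| **Theorem 1** (tight) | convex | $\min\{m,(m/\varepsilon)^{1/3}\}$ | reweighted fit |
| **Theorem 2** | convex, Lewis mass $D$ | $D^{1/3}\varepsilon^{-2/3}+\varepsilon^{-1}$ | reweighted fit |
| **Theorem 3** (tight) | convex, exp-concave loss | $\min\{m,(m/\varepsilon)^{1/3},\varepsilon^{-1}\}$ (additive) | reweighted fit |

*Table 1: Oracle complexities, with logarithmic factors omitted.*

**Remark 1.2 (Scope).** We count calls to an exact oracle and do not analyze the computation between calls. The lower bounds concern proper learning with the oracle (1.2). They do not cover oracles that accept new labels, or outputs outside $\mathcal H$ such as pointwise medians.

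### 1.2 Earlier Work, Connections, and Open Problems

**Reweighted least squares.** The exponent $1/3$ first appeared in the electrical flow algorithm of Christiano et al. [CKMST11], and Chin et al. [CMMP13] extended their method to grouped problems. The closest predecessor in our oracle model is due to Ene and Vladu [EV19]. Our rule for raising the weight of a badly served group is a form of the width reduction used in these papers. Lewis weights were combined with ball acceleration [CJJ+20] in [JLS22] for rows and in [MP26] for groups.

**Level methods and chasing.** We maintain a shrinking set of candidate weights, as in totally corrective boosting [WLR06]. We charge the error to the movement of a point in that set, as in Lan's accelerated level method [Lan15]. Our movement bound adapts the Steiner point analysis of Bubeck et al. [BKLLS20]; see also [Sel20] and the Gaussian smoothing in [ALST14]. Rates of order $T^{-3}$ over an $\ell_1$ ball are the subject of Guzmán's question on nonstandard geometries [Guz15], and we do not claim that mechanism as new. The $m$ branch of our upper bounds is classical, and the $1/\varepsilon$ branch uses the inequality behind Arimoto's analysis of channel capacity [Ari72].

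Our additions are a step inequality that tolerates unbounded losses, a selection rule that both moves little and preserves a good geometry, and the lower bounds.

**Open problems.** We do not know whether the term $\varepsilon^{-1}$ in Theorem 2 is needed when $D<1/\varepsilon$. It is also natural to ask how much a general convex class benefits from an oracle that accepts new labels.

### 1.3 Paper Outline

Section 2 explains the ideas and states the main algorithm. Sections 3 and 4 develop the tools. Sections 5 and 6 prove Theorems 1(a) and 2(a). Section 7 proves the matching lower bounds, and Section 8 proves Theorem 3.

## 2 Technical Overview

**Notation.** Let $\Delta$ be the probability simplex in $\mathbb R^m$, let $f(h)=(f_1(h),\dots,f_m(h))$, and let $\Lambda=\ln(2m/\varepsilon)$. For $b>0$, put $\|x\|_{1/b}^2=\sum_ix_i^2/b_i$. Inequalities and scalar functions apply to vectors coordinatewise.

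By bisection and rescaling, it suffices either to find $h$ with $f(h)\le\mathbf 1$ or to show that $\mathsf{OPT}\ge1-4\varepsilon$. Our certificate for the second outcome is a weight vector with a small *deficit*

$$\Gamma(a)=\sup_{h\in\mathcal H}\sum_ia_i\big(1-f_i(h)^2\big).$$

The deficit is positively homogeneous, and for $a\ge0$ it satisfies

$$\|a\|_1(1-\mathsf{OPT}^2)\le\Gamma(a)\le\|a\|_1.\tag{2.1}$$

We must decide what to learn from one fit, how to combine the fits, and which geometry to use.

### 2.1 Learning From One Fit

Define

$$\psi(r)=\begin{cases}r^2-1,&0\le r\le1,\\2(r-1),&r\ge1.\end{cases}$$

After receiving answers $h_1,\dots,h_t$, we keep the *surviving set*

$$P=\{p\in\Delta:\langle p,\psi(f(h_k))\rangle\ge-\varepsilon\text{ for all }k\le t\}.\tag{2.2}$$

After each call we also apply a *stopping rule*. If some convex combination satisfies $\sum_k\lambda_kf(h_k)\le\mathbf1$, we return $\sum_k\lambda_kh_k$.

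### 2.2 Combining the Fits

We build the certificate $a$ by adding surviving points to it. A step guesses the next increment $z$, calls the oracle at $a+z$, and then adds an increment $z'$ taken from the updated surviving set. If the answer has loss vector $r=f(h)$, the new certificate is

$$\mathsf U(a,z,z',r)_i=\begin{cases}a_i+z_i',&r_i\le1,\\\max\{a_i+z'_i,\ r_i(a_i+z_i)\},&r_i>1.\end{cases}\tag{2.3}$$

A wrong guess costs only $2\|z'-z\|_{1/a}^2$ in deficit, however large the losses are. We therefore want to select points from nested sets so that consecutive points are close. When they are far apart, we leave $a$ unchanged.

### 2.3 The Geometry of the Steps and Lewis Weightings

The cost of a guess depends on the weight already present in $a$. Following [MP26], we can start from a multiple of the Lewis weighting. This gives an error of about $D/(\varepsilon T^3)+1/T$ after $T$ steps, and hence Theorem 2(a). The factor $1/\varepsilon$ appears because the Lewis weighting ignores the labels. It may be a poor certificate, so it can carry only an $\varepsilon$ fraction of the total mass.

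For Theorem 1(a), we ask the weights to control only the surviving set.

**Definition 2.1.** A vector $b>0$ *rounds* $P\subseteq\Delta$ if $\sum_ip_i/b_i\le2m$ for all $p\in P$.

We build such weights from surviving points, which lets them carry a constant fraction of the mass. The selected points must then move little in $\|\cdot\|_{1/b}$ and must themselves round $P$. Both requirements are met by the *perturbed analytic center*

$$c_b(P)=\mathbb E_G\left[\operatorname*{argmax}_{p\in P}\Big\{\sum_i\ln p_i+\sigma\sum_i\frac{G_ip_i}{\sqrt{b_i}}\Big\}\right],\qquad G\sim N(0,I_m),\quad\sigma=\sqrt{\frac m{8\Lambda}}.\tag{2.4}$$

### 2.4 Algorithm for Minimax Fair Learning

Let $T$ be the least positive integer with $2V^2\le\varepsilon T^3$, where $V=17\sqrt{m\Lambda^3\ln(4T)}$. Then $T=O((m/\varepsilon)^{1/3}\Lambda^{4/3})$.

**Algorithm 1** (finds $h$ with $f(h)\le\mathbf1$, or reports $\mathsf{OPT}\ge1-4\varepsilon$).

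1. Set $P=\Delta$ and $a=\mathbf1/m$.
2. Run $\lceil\log_2(1/\varepsilon)\rceil$ phases. In each phase:
   - Set $b=a$.
   - Repeat the following until the phase has had $T$ short steps.
     - Set $p=c_b(P)$, call the oracle at $a+p/T$, and let $r=f(h)$ for the answer $h$.
     - Apply the stopping rule.
     - Update $P$ according to (2.2) and set $p'=c_b(P)$.
     - If $\|p'-p\|_{1/b}\le V/T$, call the step *short* and set $a=\mathsf U(a,p/T,p'/T,r)$.
   - Set $a=a/2$.
3. Report that $\mathsf{OPT}\ge1-4\varepsilon$.

## 3 Level Tests and Their Properties

In Sections 3–5, the $f_i$ are arbitrary nonnegative convex functions. In Sections 3–6 we assume $\varepsilon\le1/8$; replacing $\varepsilon$ by $\varepsilon/10$ at the end gives the stated theorems.

A *test at level $\ell>0$* either returns $h\in\mathcal H$ with $f(h)\le\ell\mathbf1$ or correctly reports that $\mathsf{OPT}\ge(1-4\varepsilon)\ell$. Dividing $f$ by $\ell$ does not change the oracle, so we only need to design tests at level $1$.

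**Lemma 3.1.** One call and $O(\Lambda)$ tests give a $(1+10\varepsilon)$-optimal hypothesis.

*Proof.* Let $\ell_0=\max_if_i(h(\mathbf1))$. Then $\ell_0^2\le\sum_if_i(h(\mathbf1))^2\le m\,\mathsf{OPT}^2$. If $\ell_0=0$, we are done. Otherwise put $\ell_j=\ell_0(1+\varepsilon)^{-j}$ for $0\le j\le J=\lceil\log_{1+\varepsilon}\sqrt m\rceil$.

We hold a hypothesis of value $\ell_0$, and we know that $\mathsf{OPT}\ge\ell_J$. Bisection finds an index $j$ for which we hold a hypothesis of value at most $\ell_j$ and know that $\mathsf{OPT}\ge(1-4\varepsilon)\ell_{j+1}$. The ratio is at most $(1+\varepsilon)/(1-4\varepsilon)\le1+10\varepsilon$. ∎

We will use that $\psi$ is $2$-Lipschitz and that

$$\max\{-1,\,2(r-1)\}\le\psi(r)\le r^2-1.\tag{3.1}$$

**Lemma 3.2.** A hypothesis returned by the stopping rule satisfies $f(h)\le\mathbf1$. If the rule has not fired, then $P\supseteq(1-\varepsilon)p^\circ+\varepsilon\Delta$ for some $p^\circ\in\Delta$. In particular, $P$ contains a point whose coordinates are all at least $\varepsilon/m$.

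*Proof.* The first claim follows from convexity. If the rule has not fired, the minimax theorem gives $p^\circ\in\Delta$ with $\langle p^\circ,f(h_k)\rangle>1$ for all $k$. By (3.1), we have $\langle p^\circ,\psi(f(h_k))\rangle>0$, and $\langle q,\psi(f(h_k))\rangle\ge-1$ for every $q\in\Delta$. Hence $(1-\varepsilon)p^\circ+\varepsilon q\in P$. ∎

The main result of this section bounds the cost of one step.

**Lemma 3.3.** Let $a>0$ and $z,z'\ge0$. Put $r=f(h(a+z))$ and $a^+=\mathsf U(a,z,z',r)$. Then $a^+\ge a+z'$ and

$$\Gamma(a^+)\le\Gamma(a)-\langle z',\psi(r)\rangle+2\|z'-z\|_{1/a}^2.$$

Its proof rests on a scalar inequality, which we reuse in Section 6.

**Lemma 3.4.** Let $a,z,z',r\ge0$ be scalars such that $w=a+z$ and $v=a+z'$ are positive. Define $a^+$ by (2.3). For every $x\in\mathbb R$,

$$a^+(1-x^2)+2wr(x-r)\le a(1-r^2)-z'\psi(r)+\frac{2(z'-z)^2}{\min\{v,w\}}.$$

*Proof of Lemma 3.4.* Put $\delta=z'-z=v-w$. The maximum of the left side over $x$ is

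$$M=a^++\frac{w^2r^2}{a^+}-2wr^2.$$

If $r\le1$, then $a^+=v$, and

$$M=v(1-r^2)+\frac{r^2\delta^2}v\le a(1-r^2)-z'\psi(r)+\frac{\delta^2}v.$$

Now let $r=1+\xi$ with $\xi>0$. We have $M=2wr(1-r)+(a^+-rw)^2/a^+$. Since $0\le a^+-rw\le|\delta|$ and $a^+\ge v$, the last term is at most $\delta^2/v$. For the other term, $w\ge a$ gives

$$\begin{aligned}2wr(1-r)-a(1-r^2)&=-2z\xi-(2w-a)\xi^2\\&\le-2z'\xi+2\delta\xi-w\xi^2\\&\le-z'\psi(r)+\delta^2/w.\end{aligned}$$

Adding the two bounds finishes the proof. ∎

*Proof of Lemma 3.3.* The inequality $a^+\ge a+z'$ is immediate from (2.3). Put $w=a+z$ and $h=h(w)$. Fix $h'\in\mathcal H$ and let $r'=f(h')$.

For $t\in[0,1]$, convexity gives $0\le f((1-t)h+th')\le r+t(r'-r)$. By optimality of $h$, the function $\sum_iw_i(r_i+t(r_i'-r_i))^2$ is therefore minimized over $[0,1]$ at $t=0$. Differentiating there yields

$$\sum_iw_ir_i(r'_i-r_i)\ge0.$$

Sum Lemma 3.4 over the coordinates with $x=r'_i$. Since $\min\{v_i,w_i\}\ge a_i$, we obtain

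$$\sum_ia_i^+(1-r_i'^2)\le\sum_ia_i(1-r_i^2)-\langle z',\psi(r)\rangle+2\|z'-z\|_{1/a}^2.$$

The first sum on the right is at most $\Gamma(a)$. Take the supremum over $h'$. ∎

## 4 Chasing Nested Sets With Perturbed Analytic Centers

This section proves the two properties of (2.4) promised in Section 2.3.

**Lemma 4.1.** Let $\Delta\supseteq P_0\supseteq\dots\supseteq P_N$ be closed convex sets. Suppose that $b$ rounds $P_0$ and that $P_N$ contains a point whose coordinates are all at least $\varepsilon/m$. Then:

1. each $c_b(P_t)$ lies in $P_t$ and rounds $P_t$;
2. $\sum_{t=1}^N\|c_b(P_t)-c_b(P_{t-1})\|_{1/b}\le17\sqrt{m\Lambda^3\ln(2N)}$.

*Proof.* We first bound the perturbation. If $Z_1,\dots,Z_k$ are standard Gaussians, not necessarily independent, then $\mathbb Ee^{Z_j^2/4}=\sqrt2$ and Jensen's inequality give

$$\mathbb E\max_jZ_j^2\le4\ln(2k).\tag{4.1}$$

For $p\in P_0$, Cauchy–Schwarz gives $\sum_ip_i/\sqrt{b_i}\le(\sum_ip_i)^{1/2}(\sum_ip_i/b_i)^{1/2}\le\sqrt{2m}$. Hence

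$$\big|\sigma\langle G,p/\sqrt b\rangle\big|\le Y:=\sigma\sqrt{2m}\,\|G\|_\infty,\qquad\mathbb EY^2\le\frac m{8\Lambda}\cdot2m\cdot4\Lambda=m^2.\tag{4.2}$$

Let $\Psi_t(G)$ be the maximum of the expression in (2.4) over $P_t$. The maximizer $p_t^G$ is positive because of the logarithms, and unique by strict concavity. Its mean $c_b(P_t)$ is therefore a positive point of $P_t$.

*Rounding.* Fix $q\in P_t$. First-order optimality of $p_t^G$ states that

$$\sum_i\frac{q_i}{(p_t^G)_i}\le m+\sigma\langle G,p_t^G/\sqrt b\rangle-\sigma\langle G,q/\sqrt b\rangle.$$

The right side has expectation at most $m+\mathbb EY\le2m$. By convexity of $x\mapsto1/x$, the left side has expectation at least $\sum_iq_i/c_b(P_t)_i$. This proves the first claim.

*Movement.* The function $\Psi_t$ is convex and Lipschitz. Since the maximizer is unique, its gradient is $\sigma p_t^G/\sqrt b$. Gaussian integration by parts gives

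$$\sigma\,c_b(P_t)/\sqrt b=\mathbb E[G\,\Psi_t(G)].$$

Thus there are deterministic unit vectors $u_t$ with

$$\sigma\|c_b(P_t)-c_b(P_{t-1})\|_{1/b}=\mathbb E\big[\langle u_t,G\rangle(\Psi_{t-1}-\Psi_t)\big].$$

The sets are nested, so $\Psi_{t-1}\ge\Psi_t$ pointwise. Summing over $t$, the right sides total at most

$$\mathbb E\big[\max_t|\langle u_t,G\rangle|\cdot(\Psi_0-\Psi_N)\big].$$

We have $\Psi_0\le Y$, since the logarithms are nonpositive. The assumed point of $P_N$ gives $\Psi_N\ge-m\Lambda-Y$. By (4.2), the $L^2$ norm of $\Psi_0-\Psi_N$ is at most $m\Lambda+2m\le3m\Lambda$. Cauchy–Schwarz and (4.1) now bound the total movement by

$$\frac{6m\Lambda\sqrt{\ln(2N)}}\sigma=6\sqrt8\,\sqrt{m\Lambda^3\ln(2N)}.$$

As $6\sqrt8<17$, the second claim follows. ∎

## 5 Minimizing the Worst Group Loss Over a Convex Class

We now assemble the pieces to analyze Algorithm 1.

**Lemma 5.1.** Algorithm 1 is a test at level $1$, and it makes $O((m/\varepsilon)^{1/3}\Lambda^{7/3})$ calls.

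*Proof.* By Lemma 3.2, any returned hypothesis is valid. Until one is returned, $P$ contains a point as required in Lemma 4.1.

We claim that at the start of each phase, $b$ rounds $P$ and $\|b\|_1\ge1$. This holds for $b=\mathbf1/m$. Suppose it holds for some phase.

*The phase makes at most $2T$ calls.* By Lemma 4.1, its first $2T$ steps move by at most $V$ in total. Fewer than $T$ of them can move by more than $V/T$.

*The claim is preserved.* Let $p'_1,\dots,p'_T$ be the points $p'$ of the short steps. By Lemma 3.3, the next phase starts from

$$b_{\mathrm{new}}\ge\frac12b+\frac1{2T}\sum_{k=1}^Tp_k'.$$

So $\|b_{\mathrm{new}}\|_1\ge1$. Each of $b,p_1',\dots,p_T'$ rounds the final $P$, by Lemma 4.1 and because $P$ only shrinks. The vectors that round a given set form a convex, upward closed family. Hence $b_{\mathrm{new}}$ rounds $P$.

*The deficit contracts.* Within the phase we have $a\ge b$. In a short step, $p'$ satisfies $\langle p',\psi(r)\rangle\ge-\varepsilon$, so Lemma 3.3 shows that $\Gamma(a)$ increases by at most $\varepsilon/T+2V^2/T^4$. After $T$ short steps and the halving,

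$$\Gamma(b_{\mathrm{new}})\le\frac12\Big(\Gamma(b)+\varepsilon+\frac{2V^2}{T^3}\Big)\le\frac12\Gamma(b)+\varepsilon.$$

Initially $\Gamma(a)\le1$. After $\lceil\log_2(1/\varepsilon)\rceil$ phases, we have $\Gamma(a)\le3\varepsilon$ and $\|a\|_1\ge1$. By (2.1), $\mathsf{OPT}^2\ge1-3\varepsilon$, so the final report is correct. The number of calls is $O(T\Lambda)$. ∎

For very small $\varepsilon$ we use the classical center of gravity method instead.

**Lemma 5.2.** There is a test at level $1$ that makes $O(m\log(1/\varepsilon))$ calls.

*Proof.* Repeatedly call the oracle at the centroid $p$ of $P$, apply the stopping rule, and update $P$. Let $r=f(h(p))$. If $\langle p,\psi(r)\rangle\ge-\varepsilon$, then (3.1) gives $\Gamma(p)=\sum_ip_i(1-r_i^2)\le\varepsilon$, and (2.1) justifies the report.

Otherwise the update cuts off the centroid. Grünbaum's theorem [Grü60] states that a halfspace containing the centroid of a convex body contains at least a $1/e$ fraction of its volume. So the volume of $P$ is multiplied by at most $1-1/e$. By Lemma 3.2, it remains at least $\varepsilon^{m-1}\operatorname{vol}(\Delta)$ until the rule fires. This bounds the number of calls, and it also shows that every query is positive. ∎

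*Proof of Theorem 1(a).* Use the cheaper of the two tests in Lemma 3.1. ∎

## 6 Minimizing the Worst Group Loss With a Lewis Weighting

We return to the squared loss and prove Theorem 2(a). The next lemma replaces Lemma 3.3. Coordinates of $p$ that change by a bounded factor are handled by Lemma 3.4. The Lewis weighting pays for those that increase by more.

**Lemma 6.1.** Let $\kappa>0$, $a\ge0$, and $p,p'\in\Delta$ with $p>0$. Put $h=h(\kappa\omega+a+p)$ and $r=f(h)$. Suppose that $\langle p',\psi(r)\rangle\ge-\varepsilon$ and $\mathrm{KL}(p'\|p)\le\eta$. From $a,p,p',r$ one can compute $a'\ge a+p'$ such that

$$\Gamma(\kappa\omega+a')\le\Gamma(\kappa\omega+a)+\varepsilon+18\eta+4\eta^2/\kappa.$$

*Proof.* Let $z'$ be $p'$ clipped coordinatewise to $[p/2,2p]$. Put $\beta=(p'-2p)_+$ and $\gamma=(p/2-p')_+$, so that $z'+\beta=p'+\gamma$. Define

$$a^+=\mathsf U(a,p,z',r),\qquad a'=a^++\beta\ge a+p'.$$

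*Sizes of the pieces.* Let $\phi(q)=q\ln q-q+1$, so that $\mathrm{KL}(p'\|p)=\sum_ip_i\phi(p'_i/p_i)$. The convex function $\phi$ has its minimum value $0$ at $q=1$. It satisfies $\phi''\ge1/2$ on $[1/2,2]$ and $|\phi'|\ge\ln2>1/2$ outside this interval. Consequently,

$$\|z'-p\|_{1/p}^2\le4\eta,\qquad\|\beta\|_1\le2\eta,\qquad\|\gamma\|_1\le2\eta.\tag{6.1}$$

*Comparison with another hypothesis.* Fix $h'\in\mathcal H$. Put $r'=f(h')$, $d_i=\|h'-h\|_{(i)}$, $R^2=\sum_i\omega_id_i^2$, and $w=a+p$. The triangle inequality and Definition 1.1 give $|r_i'-r_i|\le d_i\le R$.

The point $h$ is a weighted Euclidean projection of $y$ onto $\mathcal H$, so

$$\sum_i(\kappa\omega_i+w_i)(r_i'^2-r_i^2-d_i^2)\ge0.$$

Since $d_i\ge|r_i'-r_i|$, we have $r_i'^2-r_i^2-d_i^2\le2r_i(r_i'-r_i)$. Applying this to the terms weighted by $w$ gives

$$\kappa\sum_i\omega_i(1-r_i'^2)\le\kappa\sum_i\omega_i(1-r_i^2)-\kappa R^2+2\sum_iw_ir_i(r_i'-r_i).\tag{6.2}$$

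Next we apply Lemma 3.4. Its denominators are at least $p_i/2$, so (6.1) yields

$$\sum_ia_i^+(1-r_i'^2)+2\sum_iw_ir_i(r_i'-r_i)\le\sum_ia_i(1-r_i^2)-\langle z',\psi(r)\rangle+16\eta.\tag{6.3}$$

Finally, $1-r_i'^2\le-\psi(r_i')\le-\psi(r_i)+2R$, and therefore

$$\sum_i\beta_i(1-r_i'^2)\le-\langle\beta,\psi(r)\rangle+4\eta R.\tag{6.4}$$

Adding (6.2)–(6.4), we get

$$\sum_i(\kappa\omega_i+a_i')(1-r_i'^2)\le\Gamma(\kappa\omega+a)-\langle p'+\gamma,\psi(r)\rangle+16\eta+4\eta R-\kappa R^2.$$

Since $\psi\ge-1$, we have $-\langle p'+\gamma,\psi(r)\rangle\le\varepsilon+2\eta$. Also, $4\eta R-\kappa R^2\le4\eta^2/\kappa$. Taking the supremum over $h'$ proves the lemma. ∎

*Proof of Theorem 2(a).* Set

$$T=\Big\lceil\frac{18\ln m}\varepsilon+\Big(\frac{4D\ln^2m}{\varepsilon^2}\Big)^{1/3}\Big\rceil,\qquad\eta=\frac{\ln m}T,\qquad\kappa=\frac{\varepsilon T}D.$$

The test starts from $a=0$ and $P=\Delta$. In each step, let $p$ be the point of maximum entropy in $P$. It is positive because $P$ contains a positive point. Call the oracle at $\kappa\omega+a+p$, apply the stopping rule, update $P$, and let $p'$ be the new point of maximum entropy. If $\mathrm{KL}(p'\|p)\le\eta$, update $a$ by Lemma 6.1. After $T$ such updates, report that $\mathsf{OPT}\ge1-4\varepsilon$.

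By first-order optimality of $p$, the divergence $\mathrm{KL}(p'\|p)$ is at most the decrease in entropy. These decreases sum to at most $\ln m$, so the test makes at most $2T$ calls.

Initially $\Gamma(\kappa\omega)\le\kappa D=\varepsilon T$. Our choice of $T$ ensures that each update adds at most $3\varepsilon$ to the deficit and at least $1$ to the mass. At the end, (2.1) gives $\mathsf{OPT}^2\ge1-4\varepsilon$, so the report is correct. Lemma 3.1 completes the proof. ∎

## 7 Lower Bounds for Randomized Algorithms

In both constructions the labels are zero and $\mathcal H$ is a polytope. Each vertex has an extra error, or *spike*, on one group, so a good hypothesis must average many vertices. We show that a call uncovers only a few.

Every successful algorithm makes at least one call. We may therefore assume that the claimed rates exceed a large constant.

### 7.1 Arbitrary Convex Classes

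Suppose an algorithm makes $Q\ge1$ calls, where

$$s:=120Q\le\min\Big\{\frac m2,\Big(\frac m{40\varepsilon}\Big)^{1/3}\Big\}.\tag{7.1}$$

Give each group one example. Let $\rho=\varepsilon s$, and draw $\theta_1,\dots,\theta_m$ independently from the exponential distribution with mean $\rho^2$. The class is

$$\mathcal H=\{h_\lambda:\lambda\in\Delta\},\qquad h_\lambda=(1+\langle\theta,\lambda\rangle)\mathbf1+\rho\lambda.$$

**Lemma 7.1.** There is a random set $I\subseteq[m]$ with $\mathbb E|I|\le3Q$ and the following property. Almost surely, if the output belongs to $\mathcal H$, then it equals $h_\lambda$ for some $\lambda$ supported on $I$.

*Proof.* Normalize a query so that $w\in\Delta$, and let $r=h_\lambda$ be its answer. By first-order optimality, $\lambda$ is supported on the indices $j$ that minimize $(1+\theta_j)\langle w,r\rangle+\rho w_jr_j$. Equivalently, these indices minimize the score

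$$\theta_j+\rho w_j\frac{r_j}{\langle w,r\rangle}.$$

All coordinates of $r$ lie in $[c,c+\rho]$ for some $c\ge1$, so $r_j/\langle w,r\rangle\in[1-\rho,1+\rho]$. The score of $j$ therefore lies in $[\theta_j+l_j,\theta_j+u_j]$, where

$$l_j=\rho w_j(1-\rho),\qquad u_j=\rho w_j(1+\rho).$$

*A more informative oracle.* Maintain a set $I$ of revealed indices, initially empty. On query $w$, if unrevealed indices remain, compute $M=\min_{j\notin I}(\theta_j+u_j)$. Reveal $(j,\theta_j)$ for every $j\notin I$ with $\theta_j+l_j\le M$, and add these indices to $I$.

The index attaining $M$ is revealed and has score at most $M$. Every index that stays hidden has a larger score. The true answer is thus supported on $I$ and can be computed from the revealed values. So it suffices to analyze this oracle.

*The posterior.* Each $M$ is determined by the revealed values. The transcript constrains a hidden $\theta_j$ only through the inequalities $\theta_j>M-l_j$, one for each past query. Given the transcript and the algorithm's coins, the hidden variables are therefore independent shifted exponentials. Each has density at most $\rho^{-2}$.

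*The number of revealed indices.* Fix a hidden $j$, and let $M_{-j}$ be the minimum defining $M$ with $j$ omitted. If $j$ is revealed without attaining $M$, then

$$M_{-j}-u_j\le\theta_j\le M_{-j}-l_j.$$

This interval is conditionally independent of $\theta_j$ and has length $2\rho^2w_j$. The event therefore has probability at most $2w_j$. Almost surely just one index attains $M$, so a query reveals at most $1+2\sum_jw_j=3$ indices in expectation.

*The output.* A vector $\hat h$ has a unique representation $c\mathbf1+\rho\lambda$ with $\sum_j\lambda_j=1$, and this representation does not involve $\theta$. Membership in $\mathcal H$ requires $c=1+\langle\theta,\lambda\rangle$. If $\lambda_j\ne0$ for a hidden $j$, this equality has conditional probability zero. ∎

*Proof of Theorem 1(b).* With probability at least $0.9$, we have $|I|\le30Q$. Any valid output then has value at least $1+\rho/(30Q)=1+4\varepsilon$.

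Let $\theta_{(s)}$ be the $s$-th smallest of the $\theta_j$. Its expectation is

$$\rho^2\sum_{k=0}^{s-1}\frac1{m-k}\le\frac{2s\rho^2}m.$$

With probability at least $0.9$, it is therefore at most $20\varepsilon^2s^3/m\le\varepsilon/2$. Taking $\lambda$ uniform on the $s$ indices with the smallest $\theta_j$ then gives

$$\mathsf{OPT}\le1+\theta_{(s)}+\rho/s\le1+\tfrac32\varepsilon.$$

Since $(1+\varepsilon)(1+\frac32\varepsilon)<1+4\varepsilon$, the algorithm succeeds with probability at most $0.2$ on this distribution. Hence an algorithm with success probability $2/3$ must violate (7.1). ∎

### 7.2 Classes With a Lewis Weighting

Here we order the vertices and add one group that controls all the others. Putting weight on that group only favors earlier vertices, so it does not help the algorithm.

*Proof of Theorem 2(b).* Let $s=\lfloor(D/(6\varepsilon^2))^{1/3}\rfloor$. The assumption on $m$ implies $m\ge41s^4$. Groups $1,\dots,m-1$ have one example each, and group $m$ has $s$ examples. Draw distinct indices $j_1,\dots,j_s$ uniformly from $[m-1]$.

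For a probability vector $\lambda$ on $[s]$, put $\tau_t=\sum_{k\ge t}\lambda_k$. The hypothesis $h_\lambda$ predicts $(\tau_1,\dots,\tau_s)$ on group $m$. On a group $i<m$, it predicts

$$1+\frac\varepsilon s\sum_t\tau_t+\varepsilon s\sum_{t:\,j_t=i}\lambda_t.$$

Let $\mathcal H$ consist of all $h_\lambda$. The uniform $\lambda$ shows that $\mathsf{OPT}\le1+2\varepsilon$.

*The Lewis weighting.* Let $x=\|h_\lambda-h_{\lambda'}\|_{(m)}=\|\tau-\tau'\|_2/\sqrt s$. Then $|\sum_t(\tau_t-\tau'_t)|\le sx$ and $|\lambda_t-\lambda_t'|\le\sqrt{2s}\,x$. The squared difference on any group $i<m$ is at most

$$(\varepsilon+\sqrt2\,\varepsilon s^{3/2})^2x^2\le6\varepsilon^2s^3x^2\le Dx^2.$$

Thus weight $D$ on group $m$, and zero elsewhere, is a Lewis weighting.

*Progress of one call.* For a query $w$, let $W=\sum_{i<m}w_i$. We claim that if $w_{j_t}<W/(3s^3)$, then the answer is supported on $[t]$.

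Suppose instead that $\lambda_k>0$ for some $k>t$, and move mass from $k$ to $t$ at unit rate. The loss of group $m$ does not increase. The other predictions lie in $[1,3s]$, and their common part falls at rate at least $\varepsilon/s$. The only spike that grows is the one at $j_t$, which grows at rate $\varepsilon s$. Half the derivative of the weighted loss is therefore at most

$$-\varepsilon W/s+3\varepsilon s^2w_{j_t}<0.$$

This contradicts optimality and proves the claim.

*Conclusion.* Suppose the algorithm makes $Q\le s/6$ calls. Run it with a truncated oracle whose $t$-th answer minimizes over $\lambda$ supported on $[t]$. For fixed coins, the $t$-th query then depends only on $j_1,\dots,j_{t-1}$. By Markov's inequality, the condition of the claim fails at that query with probability at most $3s^3/(m-s)$. If it never fails, the truncated and true runs agree.

The output of the truncated run depends only on $j_1,\dots,j_Q$. Let $Z$ be the set of groups $i<m$ on which it exceeds its minimum over those groups. If the output is $h_\lambda$, then $Z=\{j_k:\lambda_k>0\}$, so $|Z|\le s$. The probability that $|Z|\le s$ and $Z$ meets $\{j_{Q+1},\dots,j_s\}$ is at most $s^2/(m-s)$.

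These exceptional events have total probability at most $4s^4/(m-s)\le0.1$. Outside them, a valid output is supported on $[Q]$, and its value is at least

$$1+\varepsilon s/Q\ge1+6\varepsilon>(1+\varepsilon)(1+2\varepsilon).$$

So more than $s/6$ calls are needed. ∎

## 8 Exp-Concave Losses With Additive Error

*Proof of Theorem 3.* We prove the upper bounds first.

*The bounds $m$ and $(m/\varepsilon)^{1/3}$.* The function $g(u)=\sqrt{1-2\ln u}$ is decreasing on $(0,1]$. It is also convex there, because $g''=(g^2-1)/(u^2g^3)\ge0$. Since $e^{-L_i/2}$ is concave, the function

$$f_i=\sqrt{1+L_i}=g(e^{-L_i/2})$$

is convex. The given oracle also minimizes $\sum_iw_if_i^2$. Theorem 1(a) with accuracy $\varepsilon/6$ returns a hypothesis whose losses are at most $(1+\varepsilon/6)^2(1+L^\star)-1\le L^\star+\varepsilon$.

*The bound $1/\varepsilon$.* Let $h$ be the answer to a query $p\in\Delta$, and let $h'$ be any hypothesis. Exp-concavity gives

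$$L_i((1-t)h+th')\le-2\ln\big((1-t)e^{-L_i(h)/2}+te^{-L_i(h')/2}\big),$$

with equality at $t=0$. Sum with weights $p$ and differentiate the right side at $t=0$. Optimality of $h$ gives $\sum_ip_ie^{(L_i(h)-L_i(h'))/2}\le1$. The variational formula for relative entropy then shows that, for every $p'\in\Delta$,

$$\langle p',L(h')\rangle\ge\langle p',L(h)\rangle-2\,\mathrm{KL}(p'\|p).\tag{8.1}$$

To test a level $\ell$, repeatedly query the point of maximum entropy in

$$\{p\in\Delta:\langle p,L(h_k)\rangle\ge\ell\text{ for all earlier answers }h_k\}.$$

Stop if a convex combination of the loss vectors is at most $\ell\mathbf1$. The $L_i$ are convex, so the same combination of the answers has losses at most $\ell$. Until then, the minimax theorem gives a point that satisfies all the cuts strictly, so the set contains a positive point.

As in Section 6, among $\lceil2\ln m/\varepsilon\rceil$ steps there is one with $\mathrm{KL}(p'\|p)\le\varepsilon/2$. For that step, (8.1) certifies $L^\star\ge\ell-\varepsilon$. Bisection over $\ell\in[0,2]$ and a rescaling of $\varepsilon$ give $\widetilde O(1/\varepsilon)$ calls.

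*The lower bound.* Put $B=2+\ln(10m)$ and $\varepsilon_0=B^2\varepsilon$. If $\varepsilon_0>1/2$, the claimed rate is polylogarithmic and there is nothing to prove. Otherwise, use the instance of Section 7.1 with accuracy $\varepsilon_0$, assuming that

$$120Q\le\min\Big\{\frac m2,\Big(\frac m{40\varepsilon_0}\Big)^{1/3},\frac1{\varepsilon_0}\Big\}.$$

Then $\rho\le1$, and with probability at least $0.9$ every $\theta_j$ is at most $\ln(10m)$. On that event, dividing all predictions by $B$ puts them in $[0,1]$. The squared loss on this interval is $\frac12$-exp-concave, and averaging over a group preserves this property. So the scaled instance satisfies the assumptions of the theorem, and a correct algorithm succeeds with overall probability at least $0.9\cdot\frac23=0.6$.

By Section 7.1, however, with probability at least $0.8$ its output either lies outside the class or has excess loss at least

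$$\frac{(1+4\varepsilon_0)^2-(1+\frac32\varepsilon_0)^2}{B^2}\ge5\varepsilon.$$

This contradiction proves the lower bound. ∎

## References

- **[ALST14]** J. Abernethy, C. Lee, A. Sinha, A. Tewari. Online linear optimization via smoothing. COLT 2014.
- **[Ari72]** S. Arimoto. An algorithm for computing the capacity of arbitrary discrete memoryless channels. IEEE Transactions on Information Theory, 1972.
- **[AZ22]** A. Agarwal, T. Zhang. Minimax regret optimization for robust machine learning under distribution shift. COLT 2022.
- **[BKLLS20]** S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, M. Sellke. Chasing nested convex bodies nearly optimally. SODA 2020.
- **[CJJ+20]** Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, K. Tian. Acceleration with a ball optimization oracle. NeurIPS 2020.
- **[CKMST11]** P. Christiano, J. Kelner, A. Mądry, D. Spielman, S.-H. Teng. Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. STOC 2011.
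- **[CLSS17]** R. Chen, B. Lucier, Y. Singer, V. Syrgkanis. Robust optimization for non-convex objectives. NeurIPS 2017.
- **[CMMP13]** H. H. Chin, A. Mądry, G. Miller, R. Peng. Runtime guarantees for regression problems. ITCS 2013.
- **[DGKKR21]** E. Diana, W. Gill, M. Kearns, K. Kenthapadi, A. Roth. Minimax group fairness: algorithms and experiments. AIES 2021.
- **[EV19]** A. Ene, A. Vladu. Improved convergence for $\ell_1$ and $\ell_\infty$ regression via iteratively reweighted least squares. ICML 2019.
- **[GK96]** M. Grigoriadis, L. Khachiyan. Coordination complexity of parallel price-directive decomposition. Mathematics of Operations Research, 1996.
- **[Grü60]** B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. Pacific Journal of Mathematics, 1960.
- **[Guz15]** C. Guzmán. Open problem: the oracle complexity of smooth convex optimization in nonstandard settings. COLT 2015.
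- **[JLS22]** A. Jambulapati, Y. P. Liu, A. Sidford. Improved iteration complexities for overconstrained $p$-norm regression. STOC 2022.
- **[KY15]** P. Klein, N. Young. On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. SIAM Journal on Computing, 2015.
- **[Lan15]** G. Lan. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. Mathematical Programming, 2015.
- **[Law61]** C. L. Lawson. Contributions to the theory of linear least maximum approximation. PhD thesis, UCLA, 1961.
- **[MBS20]** N. Martinez, M. Bertran, G. Sapiro. Minimax Pareto fairness: a multi objective perspective. ICML 2020.
- **[MO25]** N. S. Manoj, M. Ovsiankin. The change-of-measure method, block Lewis weights, and approximating matrix block norms. SODA 2025.
- **[MP26]** N. S. Manoj, K. K. Patel. Distributionally robust linear regression with block Lewis weights. arXiv:2607.00252, 2026.
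- **[Sel20]** M. Sellke. Chasing convex bodies optimally. SODA 2020.
- **[WLR06]** M. Warmuth, J. Liao, G. Rätsch. Totally corrective boosting algorithms that maximize the margin. ICML 2006.
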